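# Exact Blocked Gibbs Sampling for Sparse Horseshoe Regression in Time per Iteration Polylogarithmic in the Number of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blocked Gibbs sampler for horseshoe regression with $N$ observations and $p\ge N$ predictors redraws every coefficient and every local scale in each iteration. Existing implementations, exact or approximate, spend at least order $Np$ operations on this. We show that the sampler, with Barker's acceptance rule for the global scale, can be simulated without error while most coordinates are never visited. They are stored implicitly and can be retrieved on request. The simulation is exact for all data, given exact real arithmetic.

To bound its cost, we assume a Gaussian linear model with at most $s$ nonzero coefficients, each of size at most $p$, standardized columns, and $N\gtrsim s\log^3p$. The chain starts from the posterior or from a sparse pilot estimate that fits about as well as the truth. Outside a noise event of probability $3/p$, and up to powers of $\log p$, the setup then costs $Np$, and an iteration takes amortized expected time $Ns^3$ and reads $s^2$ columns. This holds for every such design if the global scale is truncated at $s/(p\sqrt N)$. It holds for the untruncated half-Cauchy prior if the leading $O(s\log p)$ principal components carry at most half of the variance. We also show that an isolated update of the coefficients can require order $s^2$ columns, even if total variation error $1/2$ is allowed. The results concern the cost of an iteration, not the mixing time.

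## 1. Introduction

In genome-wide association studies, the number of predictors $p$ far exceeds the number of observations $N$, and few predictors are expected to matter. A standard Bayesian model for such data is
$$
z\mid\beta,\sigma^2\sim \mathrm N(W\beta,\sigma^2I),\qquad \beta_j\mid\sigma^2,\xi,\eta\overset{\rm ind}{\sim}\mathrm N(0,\sigma^2\xi^{-1}\eta_j^{-1}),\qquad \sigma^2\sim\mathrm{InvGamma}(\omega/2,\omega/2),
$$
where $W$ has columns $w_1,\dots,w_p\in\mathbb R^N$. Under the horseshoe prior [1], the local scales $\lambda_j=\eta_j^{-1/2}$ are independent standard half-Cauchy variables. The global scale $\tau=\xi^{-1/2}$ is standard half-Cauchy restricted to $(0,\bar\tau)$, with $\bar\tau\le\infty$.

Johndrow, Orenstein and Bhattacharya [2] proposed a blocked sampler for this posterior. With the Gaussian sampler of [3], it costs $O(N^2p)$ per iteration. They reduced the cost to $O(Np+Ns_\delta^2)$ by keeping only the $s_\delta$ columns whose prior variance exceeds a threshold $\delta$ in the main matrix product. This matches a sweep of coordinate descent for the lasso, but it changes the invariant measure. They bounded the bias by perturbation theory.

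Later work accelerates the Gaussian update by Krylov methods [4, 5], reuses matrices across iterations for spike-and-slab priors [6], or improves the update of $\xi$ [7]. Every implementation of the blocked sampler that we know of still passes over $W$ in each iteration. This looks unavoidable, since the conditional law of $\beta$ depends on every column. Even without the data, an iteration redraws $2p$ continuous variables.

We show that neither obstacle is real. Our algorithm simulates the chain exactly and, in sparse problems, in time per iteration that depends on $p$ only through logarithms. Below, $\tilde O$ hides powers of $\log p$.

| Method | Error in one iteration | Time per iteration |
|---|---|---|
| Direct linear algebra [2, 3] | none | $O(N^2p)$ |
| Thresholding [2] | $O(\sqrt\delta)$ in total variation | $O(Np+Ns_\delta^2)$ |
| Conjugate gradients for $\beta$ [4] | solver tolerance | $O(Np)$ per solver step |
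| This paper | none | $\tilde O(Ns^3)$ |

The last entry is an amortized expected cost after a setup of cost $\tilde O(Np)$. It requires an $s$-sparse Gaussian model, a suitable start, and a mild condition on either the prior or the design (Theorem 4.2). Exactness requires none of these (Theorem 3.1). The setup and $p$ iterations together cost $\tilde O(Nps^3)$, where earlier methods need at least order $Np^2$. We change the sampler of [2] in one respect: the proposal for $\xi$ is accepted by Barker's rule instead of the Metropolis rule. The posterior remains invariant, and the acceptance probability is at least half as large.

The construction has two parts. The first carries out each conditional draw exactly from unbiased estimates that involve few columns. It uses Poisson coins [8], Bernoulli factories for Barker's rule [9], and products of random projections as in the randomized Kaczmarz method [10]. Related samplers driven by noisy estimates appear in [11, 12]. Our bound on unread columns is borrowed from safe screening for the lasso [13].

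The second part removes the cost of the state itself. A coordinate that the first part ignores follows a one-dimensional chain that does not involve the data. We show that this chain has an exact discrete skeleton, so that all such coordinates can be advanced together by updating a few counts. A data structure recovers the identity of a coordinate when it is needed. Simulation by counts is familiar for anonymous particles [14], but here each label refers to a different column and must be kept. We do so by generating a large random object on demand [15] and merging records by the logarithmic method [16].

## 2. Algorithms

Throughout, $p\ge\max(N,8)$ and $\|w_j\|^2\le N$. Arithmetic, comparisons, rounding, uniform random numbers, and evaluations of $\exp$, $\log$, the normal distribution function and the exponential integral have unit cost. Normal, normal tail, gamma, beta, binomial and hypergeometric variables can then be drawn in $O(1)$ expected time, given a table of log-factorials [17].

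### 2.1 Update rule

Put $n=N+\omega$ and
$$
A=W\operatorname{diag}\{(\xi\eta_j)^{-1/2}\},\qquad M=I+AA',\qquad Y=\omega+z'M^{-1}z .
$$
Then $p(\xi\mid\eta)\propto|M|^{-1/2}Y^{-n/2}\pi(\xi)$, where $\pi$ is the prior density. We write $A_j$ for a column of $A$, $A_U$ for a set of columns, and $M_U=I+A_UA_U'$. Parametrize $\beta_j=\sigma(\xi\eta_j)^{-1/2}u_j$. The kernel $\mathcal P$ consists of four steps.

1. Independently replace each $\eta_j$ by a draw from the density proportional to $e^{-m_j\eta}/(1+\eta)$, where $m_j=u_j^2/(2\eta_j)$.
2. Propose $\log\xi^*\sim\mathrm N(\log\xi,v_0)$. Accept with probability $R/(1+R)$, where $R=p(\xi^*\mid\eta)\xi^*/\{p(\xi\mid\eta)\xi\}$.
3. Draw $\sigma^{-2}$ from the gamma law with shape $n/2$ and rate $Y/2$.
4. Draw $u\sim\mathrm N(A'M^{-1}z/\sigma,(I+A'A)^{-1})$.

Iteration $0$ applies steps 3 and 4 to an initial value $(\xi_0,\eta_0)$. One draw in step 1 takes $O(1)$ expected time by rejection, with envelope $1/(1+\eta)$ below $1/m_j$ and $e^{-m_j\eta}/(1+1/m_j)$ above it.

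### 2.2 Updating from few columns

Call $l_j=\lceil\log_2\eta_j\rceil$ the *level* of coordinate $j$, and set
$$
a_j=(2^{1-l_j}N/\xi)^{1/2},\qquad e_j=A_j/a_j,\qquad d=1+\sum_j\min(1,a_j^2).
$$
Thus $\|e_j\|\le1$, and $d$ measures the number of unshrunk coefficients. Let $q$ be the least power of two such that
$$
q\ge2\log p,\qquad \sum_j\min(1,\sqrt q\,a_j)\le q/8 .
$$
Divide the coordinates into large, intermediate and tail sets,
$$
\mathcal L=\{j:a_j>1/2\},\qquad\mathcal I=\{j:q^{-1/2}<a_j\le1/2\},\qquad\mathcal T=\{j:a_j\le q^{-1/2}\},
$$
and put $S=\mathcal L\cup\mathcal I$. The definitions give $d\le q\le16p$ and
$$
|\mathcal L|\le4d,\quad |S|\le q,\quad\sum_{j\notin\mathcal L}a_j^2\le d-1,\quad\sum_{\mathcal T}a_j\le\sqrt q,\quad\sum_{\mathcal T}a_j^2\le\tfrac18. \tag{1}
$$
The set $S$ plays the role of the active set in [2]. We read its columns, and we sample columns from $\mathcal T$ instead of discarding them.

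We also need a bound on inner products with unread columns. At the initial state we compute an approximation $r_0$ to $M^{-1}z$ by Lemma B.2. One pass over $W$ gives $\rho_0=N^{-1/2}\max_j|w_j'r_0|$. At every state, and for every $v\in\mathbb R^N$,
$$
\max_j|e_j'v|\le\rho(v):=\min\{\|v\|,\ \rho_0+\|v-r_0\|\}.
$$
The cost of an iteration is governed by
$$
\hat\sigma^2=Y/n,\qquad B=1+\rho(M^{-1}z)/\hat\sigma,\qquad\Psi=q+(d+B^2)^2 .
$$
Always $B\le1+\sqrt n$. The algorithm does not need to know $\hat\sigma$ or $B$.

Appendix B performs steps 2–4 exactly from $\tilde O(\Psi)$ columns in expectation. For most $j\in\mathcal T$, it sets $u_j$ equal to a standard normal variable without looking at $w_j$.

### 2.3 Storing the state implicitly

If $u_j$ is standard normal, the next value of $\eta_j$ does not depend on $W$, $z$, $\xi$ or $\sigma$. The following lemma makes this transition discrete.

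**Lemma 2.1.** *Let $\eta$ have density proportional to $e^{-m\eta}/(1+\eta)$. Let $l$ be its level, and draw $k\sim\mathrm{Poisson}\{m(2^l-\eta)\}$. Given the type $\alpha=(l,k)$, the law of $\eta$ is*
$$
\nu_\alpha(d\eta)\propto\frac{(2^l-\eta)^k}{1+\eta}\,\mathbf 1\{2^{l-1}<\eta\le2^l\}\,d\eta ,
$$
*which does not depend on $m$. Moreover, $m\eta$ is stochastically smaller than a standard exponential variable, and $\Pr(k\ge y)\le2^{-y}$ for integers $y\ge0$.*

*Proof.* Let $\varphi(m)=\int_0^\infty e^{-m\eta}(1+\eta)^{-1}d\eta$. The joint density of $(\eta,k)$ factors as
$$
\frac{e^{-2^lm}m^k}{k!\,\varphi(m)}\cdot\frac{(2^l-\eta)^k}{1+\eta}. \tag{2}
$$
The comparison holds because $1/(1+\eta)$ is decreasing. Finally, $2^l-\eta\le\eta$, and a Poisson variable with a standard exponential mean is geometric with parameter $1/2$. ∎

It therefore suffices to store the type of a coordinate until its value is needed. We can then sample $\nu_\alpha$ in $O(1)$ expected time, since $1+\eta$ varies by at most a factor of two on its support. The types that we store are
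$$
\mathcal A=\{(l,k):|l|,k\le\lceil2\log_2p\rceil\},\qquad|\mathcal A|=O(\log^2p).
$$
Coordinates of other types are handled individually. Their number is controlled by $o(\eta)=\#\{j:\eta_j\notin[p^{-2},p^2]\}$. Appendix C shows how to update the numbers of coordinates of each type, without losing the labels.

## 3. Theoretical results

### 3.1 Exactness and cost at a given state

Let $c(\xi,\eta)=Nd\Psi+o(\eta)$. Write $\xi_i^*$ for the proposal in iteration $i$, with $\xi_{-1}=\xi_0^*=\xi_0$.

**Theorem 3.1.** *In the setting of Section 2, there is an algorithm with the following properties for every $W$, $z$ and $(\xi_0,\eta_0)$.*

1. *After each iteration it reports $\xi$, $\sigma^2$, and $(j,\eta_j,\beta_j)$ for a set of indices containing all $j$ with $|\beta_j|>\sigma/\sqrt N$. It then answers requests for any other current $(\eta_j,\beta_j)$, which may be chosen adaptively. It can be coupled with a Markov chain with kernel $\mathcal P$ so that, almost surely, all reports and answers are the corresponding coordinates of that chain.*
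2. *The expected time up to the end of iteration $t$ is*
$$
\tilde O\Big(Np+\sum_{i=0}^t\mathbf E\{c(\xi_{i-1},\eta_i)+c(\xi_i^*,\eta_i)\}\Big),
$$
*plus $\tilde O(1)$ per request.*
3. *Apart from one initial pass over $W$, the expected number of columns read in iteration $i$ is $\tilde O(\mathbf E\{\Psi(\xi_{i-1},\eta_i)+\Psi(\xi_i^*,\eta_i)\})$. Requests read no columns.*

The proof occupies Appendices A–C. Because the chain itself is simulated, the saving does not come at the expense of its mixing. Time averages of any fixed set of coordinates have exactly the law they would have under a direct implementation of $\mathcal P$.

### 3.2 A lower bound

The $j$th largest of $p$ half-Cauchy variables is of order $p/j$. A typical horseshoe state with about $s$ unshrunk coefficients therefore has ordered column norms $\|A_j\|\approx s/j$. For this profile $d=O(s)$ and $q=\tilde O(s^2)$, so our algorithm reads $\tilde O(s^2)$ columns when $B^2=\tilde O(s)$. For an isolated update, approximation cannot improve the exponent.

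**Theorem 3.2.** *There is an absolute constant $c_1>0$ such that the following holds for all large $s$ and $p\ge s^2$. Fix a unit vector $v$, a response $z\perp v$, and the designs $w_j=\sqrt N\varsigma_jv$ with $\varsigma\in\{\pm1\}^p$. Fix a state with $\|A_j\|=s/j$. Suppose that an algorithm learns about $\varsigma$ only by reading columns, and performs step 4 with total variation error at most $1/2$ for every $\varsigma$. Then for some $\varsigma$ it reads at least $c_1s^2$ columns in expectation.*

*Proof.* Let $b_j=\varsigma_js/j$. The target is $\mathrm N(0,I-bb'/(1+\|b\|^2))$. Under it, $b'u$ has variance less than one, and every $u_j$ has variance at least $1/3$. Take $m=\lfloor\gamma s^2\rfloor$ for a small constant $\gamma$. Let $F$ be the event that $|b'u|\le2$ and that $|u_j|\ge1/20$ for at least half of the indices $j\le m$. By Markov's inequality, the target probability of $F$ is at least $0.95-0.14$. The output of the algorithm thus lies in $F$ with probability at least $0.31$.

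Let $\varsigma$ be uniformly random. Given the columns read and the output, the unread signs are independent and uniform. If $F$ holds and at most $m/4$ columns were read, then at least $m/4$ unread signs have coefficients of size at least $s/(20m)$ in $b'u$.

By the Erdős–Littlewood–Offord inequality [18], a sum of $k$ random signs with coefficients of size at least $a$ lies in a given open interval of length $2a$ with probability at most $k^{-1/2}$. Covering $[-2,2]$ by $O(m/s)$ such intervals bounds the probability of this case by $O(\sqrt m/s)=O(\sqrt\gamma)$. Choose $\gamma$ to make it at most $0.06$. Then more than $m/4$ columns are read with probability at least $1/4$. ∎

## 4. Analysis of computational cost

We now bound the cost along the chain. Put $\kappa=p\sqrt N\tau$. Constants may depend on $\omega$, $v_0$ and the true noise level $\sigma_0$, and $C_0$ denotes a sufficiently large one.

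**Assumption 4.1.** The data are $z=W\beta_0+\zeta$ with $\zeta\sim\mathrm N(0,\sigma_0^2I)$. For some $s\ge1$,
$$
\|\beta_0\|_0\le s,\qquad\|\beta_0\|_\infty\le p,\qquad\|w_j\|^2=N,\qquad C_0s\log^3p\le N\le p.
$$
In addition, one of the following holds.

- (a) The global scale is truncated, with $1\le p\sqrt N\bar\tau\le s$.
- (b) We have $\bar\tau=\infty$, and the $\lceil C_0s\log p\rceil$ largest eigenvalues of $W'W$ sum to at most half of its trace.

Case (a) allows arbitrary collinearity. Case (b) also allows duplicated columns, which violate the usual restricted eigenvalue conditions.

Call an estimate $\hat\beta$ an *adequate pilot* if
$$
\|\hat\beta\|_0\le s,\qquad\|\hat\beta\|_\infty\le p,\qquad\|z-W\hat\beta\|^2\le\|\zeta\|^2+\sigma_0^2s\log p .
$$
The lasso is a natural candidate on well-conditioned designs. We do not claim that a pilot can be computed quickly for every design, and we do not count its cost. The *pilot start* draws $\kappa$ uniformly from $[1/4,1/2]$, and then draws $\eta$ from its prior conditioned on
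$$
p^2\le\|A_j\|\le2p^2\ \text{ whenever }\hat\beta_j\ne0,\qquad\sum_{j:\hat\beta_j=0}\|A_j\|^2\le1. \tag{3}
$$
This takes $O(p)$ expected time.

**Theorem 4.2.** *Under Assumption 4.1, there is an event $E$, depending only on the noise, with $\Pr(E)\ge1-3/p$ and the following property. Start the chain from the posterior, or use the pilot start. In the second case, intersect $E$ with the event that the pilot is adequate. Then, for every $t\ge1$,*
$$
\mathbf E[\mathbf 1_E\cdot\text{time up to the end of iteration }t]=\tilde O(Np+tNs^3),
$$
$$
\mathbf E[\mathbf 1_E\cdot\text{number of columns read in iteration }t]=\tilde O(s^2).
$$
*The expectations are over the noise and the algorithm. Requests cost $\tilde O(1)$ each in addition.*

The proof is in Appendix D. It uses no bound on the mixing time, and it covers the burn-in that follows a pilot start.

## 5. Discussion

The observation behind [2] is that most columns contribute little to the update. For the horseshoe, this can be exploited without bias. A small influence on every iteration is replaced by a correction that is needed with small probability. Between corrections, a coordinate follows a chain that does not depend on the data and need not be simulated individually.

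These are complexity results. We have not implemented the algorithm, and the hidden powers of $\log p$ are substantial. Our bound improves on $Np$ only when $s^3$ is smaller than $p$ by these factors. The lower bound does not exclude savings from remembering columns between iterations, or from more extensive preprocessing. We do not know whether the time $Ns^3$ can be reduced to $Ns^2$, or whether the Metropolis rule can be simulated at a similar cost.

## Appendix A. Preliminaries

An *oracle* for a quantity $\theta$ returns an independent unbiased estimate $\hat\theta$ at each call. Bounds on estimates hold surely and are known to the sampler. Products of estimates always use independent calls, so they are unbiased.

**Lemma A.1.** *The following can be drawn exactly.*

1. *If $0\le\hat\theta\le c$: a coin with success probability $e^{-\theta}$, using at most $c$ calls in expectation.*
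2. *If $|\hat\theta|\le\varepsilon$ and $|\hat\psi-1|\le\min(\varepsilon,1/4)$: a variable with density proportional to $e^{\theta x-\psi x^2/2}$. The sampler starts from independent $g\sim\mathrm N(0,1)$ and $U\sim\mathrm{Unif}(0,1)$, and returns $g$ at once if $U>2\varepsilon(2+g^2)$. Beyond this comparison, its expected cost is $O(\varepsilon+\varepsilon^2)$.*
3. *If $|\hat\theta|\le\varepsilon\le1/2$: a gamma variable with shape $n/2$ and rate $1+\theta$, at expected cost $O(1+n\varepsilon)$.*
4. *If $|\hat\theta|\le K$, $K\ge1$, and $\theta_0$ is known: a coin with odds $e^{\theta_0+\theta}$, at expected cost $O(K^2)$.*

*Here cost counts both calls and other operations.*

*Proof.* (1) Make a $\mathrm{Poisson}(c)$ number of calls. After each, fail with probability $\hat\theta/c$. The number of failures is $\mathrm{Poisson}(\theta)$, and we succeed if it is zero.

(2) Suppose first that $\varepsilon\le1/4$. Propose $x\sim\mathrm N(0,(1-2\varepsilon)^{-1})$, and accept with probability $e^{-X}$, where
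$$
X=\tfrac\varepsilon2(1+x^2)-\theta x+\tfrac12(\psi-1+\varepsilon)x^2 .
$$
The accepted value has the required law. The estimate of $X$ lies in $[0,2\varepsilon(1+x^2)]$, so part 1 applies. A trial makes at most $6\varepsilon$ calls in expectation, and by Jensen's inequality it succeeds with probability at least $e^{-3/2}$.

The proposal is a mixture of $\mathrm N(0,1)$, with weight $\sqrt{1-2\varepsilon}$, and the density proportional to $e^{-x^2/2}(e^{\varepsilon x^2}-1)$. The latter is sampled in $O(1)$ time by rejection from the density proportional to $x^2e^{-x^2/4}$. Use $g$ for the first component in the first trial. Given $g$, the probability that this component is chosen and the Poisson count is zero is
$$
\sqrt{1-2\varepsilon}\,e^{-2\varepsilon(1+g^2)}\ge1-2\varepsilon(2+g^2).
$$
Make these two choices by inversion from $U$, placing this outcome at the top of the unit interval.

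If $\varepsilon>1/4$, take $k=\lceil16\varepsilon^2\rceil$ independent draws with $\theta/\sqrt k$ in place of $\theta$. Their sum divided by $\sqrt k$ has the required law.

(3) Add $k=1+\lceil n\varepsilon\rceil$ independent gamma variables of shape $n/(2k)$. For each, propose $x$ with rate $1-\varepsilon$ and accept with probability $e^{-(\varepsilon+\theta)x}$. The estimate of the exponent lies in $[0,2\varepsilon x]$, and $\mathbf E(2\varepsilon x)\le2$. Each variable thus costs $O(1)$.

(4) If $\theta_0\le-K$, part 1 gives a coin with success probability $e^{\theta_0+K}e^{-(K-\theta)}$. Toss a fair coin. On tails return $0$. On heads flip the first coin, return $1$ if it succeeds, and otherwise start again. This gives the required odds in at most two rounds on average. The case $\theta_0\ge K$ is symmetric.

Otherwise let $k=\lceil2K\rceil$ and run a walk from $0$. Choose a fair sign $\varsigma$, and move by $\varsigma$ with probability $\exp[-\{1-\varsigma(\theta_0+\theta)/k\}/2]$. Each move costs $O(1)$ and has upward odds $e^{(\theta_0+\theta)/k}$. By the gambler's ruin formulas, the walk reaches $\pm k$ after at most $k^2$ moves on average, and the odds of $+k$ are $e^{\theta_0+\theta}$. ∎

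## Appendix B. Steps 2–4 from few columns

In this appendix the whole state is available. A *draw* is an index of $\mathcal T$, chosen with probability proportional to $a_j$ or to $a_j^2$, together with its column. An oracle is *cheap* if, in expectation, a call takes $\tilde O(Nd)$ time and makes $O(1)$ draws. By Wald's identity, it suffices to count the expected number of cheap calls.

### B.1 Oracles

Read the columns of $S$. Compute a Cholesky factorization $I+A_{\mathcal L}'A_{\mathcal L}=G'G$, and put $C=A_{\mathcal L}G^{-1}$. Then $\|C\|\le1$, $M_{\mathcal L}^{-1}=I-CC'$ and $|M_{\mathcal L}|=|G|^2$. Store $M_{\mathcal L}^{-1}e_j$ for $j\in\mathcal I$. All this costs $O(Nd\Psi)$.

Let $H=A_{\mathcal T}A_{\mathcal T}'$. A draw $j$ with weights $a_j^2$ gives the unbiased estimate $\hat H=(\sum_{\mathcal T}a_k^2)e_je_j'$. By (1),
$$
\|\hat H\|\le1/8,\qquad\|\hat Hv\|\le\max_j|e_j'v|/8 .
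$$

**Lemma B.1.** *Let $J$ be $I$ or $M_{\mathcal L}^{-1}$, and let $D=\sum_{j\notin\mathcal L}\gamma_jA_jA_j'$ with given $\gamma_j\in[0,1]$. There is an unbiased estimate of $(J^{-1}+D)^{-1}$ with norm at most one, whose application to a vector is cheap.*

*Proof.* Let $h=\sum_{j\notin\mathcal L}a_j^2$. Choose $k\ge0$ with probability $h^k/(1+h)^{k+1}$, and independent indices $j_1,\dots,j_k\notin\mathcal L$ with probabilities $a_j^2/h$. The estimate is
$$
\Big\{\prod_{i=1}^k(I-\gamma_{j_i}Je_{j_i}e_{j_i}')\Big\}J .
$$
It equals $J^{1/2}\{\prod_i(I-f_if_i')\}J^{1/2}$ with $\|f_i\|\le1$, so its norm is at most one. Its mean is
$$
\frac1{1+h}\sum_{k\ge0}\Big(\frac{hI-JD}{1+h}\Big)^kJ=(I+JD)^{-1}J .
$$
Index $j$ occurs $a_j^2$ times on average. A factor costs $O(N)$ if $j\in\mathcal I$ and $O(Nd)$ if $j\in\mathcal T$, so (1) gives the cost. ∎

**Lemma B.2.** *Let $r_*=M^{-1}z$. Using $q$ draws and $\tilde O(Ndq)$ time, and without using $r_0$, one can compute a random vector $r$ with*
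$$
\|r-r_*\|\le\tfrac14\max_j|e_j'r_*|+\tfrac1{10}\hat\sigma .
$$
*It has the following further properties.*

1. *We have $\rho(r)\le\frac54B\hat\sigma$.*
2. *The residual $\Delta=z-Mr$ satisfies $\mathbf E\|\Delta\|^2\le\hat\sigma^2(1+B^2/q)$. It has a cheap oracle bounded in norm by a known number $\bar\Delta\le B\hat\sigma/2$.*
3. *We have $Y=Y_0(1+\vartheta)$, where $Y_0$ is known and $\vartheta$ has a cheap oracle bounded by a known number $\varepsilon_Y\le\min(1/2,B^2/n)$.*

*Proof.* Let $\tilde H$ be the average of $q$ copies of $\hat H$, and put $\tilde M=M_S+\tilde H$. By (1), both $M$ and $\tilde M$ lie between $M_{\mathcal L}$ and $dM_{\mathcal L}$.

Starting from zero, iterate $r\leftarrow r+d^{-1}M_{\mathcal L}^{-1}(z-\tilde Mr)$. After $k$ steps,
$$
\|M_{\mathcal L}^{-1/2}(z-\tilde Mr)\|\le e^{-k/d}\sqrt{dY}.
$$
One more step without the factor $d^{-1}$ multiplies the residual by $-(\tilde M-M_{\mathcal L})M_{\mathcal L}^{-1}$. Its Euclidean norm is then at most $d^{3/2}e^{-k/d}\sqrt Y$. Taking $k=\lceil d\log(10d^{3/2}\sqrt n)\rceil$ makes $f=z-\tilde Mr$ satisfy $\|f\|\le\hat\sigma/10$. Each step costs $O(Nq)$.

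We have
$$
\tilde M(r_*-r)=f+(\tilde H-H)r_* .
$$
This gives the bound on $\|r-r_*\|$. Since $\rho$ is 1-Lipschitz, $\rho(r)\le\frac54\rho(r_*)+\hat\sigma/10$. This proves part 1, and also gives $\rho(r)\le1.35\sqrt Y$.

Next, $\Delta=M\tilde M^{-1}\{f+(\tilde H-H)r_*\}$. Here $\|M\tilde M^{-1}\|\le9/8$ and $\mathbf E\|(\tilde H-H)r_*\|^2\le\rho(r_*)^2/(64q)$, which gives the second moment. The vector $\Delta_S=z-M_Sr=f+\tilde Hr$ is known. Estimate $\Delta$ by $\Delta_S-\hat Hr$, with
$$
\bar\Delta=\|\Delta_S\|+\rho(r)/8\le\rho(r)/4+\hat\sigma/10 .
$$
This proves part 2.

Finally, put $Y_0=\omega+2r'z-r'M_Sr$. Expanding $z=Mr+\Delta$ gives
$$
Y-Y_0=-r'Hr+\Delta'M^{-1}\Delta .
$$
By Lemma B.1, the right side has a cheap oracle bounded by
$$
\rho(r)^2/8+\bar\Delta^2\le\min(0.42\,Y,\ B^2\hat\sigma^2/2).
$$
Also $Y_0=\omega+z'M_S^{-1}z-\Delta_S'M_S^{-1}\Delta_S\ge Y-\|\Delta_S\|^2\ge0.92\,Y$. Dividing by $Y_0$ proves part 3. ∎

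### B.2 Steps 2 and 3

We need oracles for the two unknown terms of $\log p(\xi\mid\eta)$. First,
$$
\log|M|-\log|M_{\mathcal L}|=\int_0^1\sum_{j\notin\mathcal L}a_j^2\,e_j'\{M_{\mathcal L}+\gamma(M-M_{\mathcal L})\}^{-1}e_j\,d\gamma .
$$
Sampling $\gamma$ and $j$ and applying Lemma B.1 gives a cheap oracle bounded by $d$.

Second, choose $k\ge1$ with probability $2^{-k}$. Then $-k^{-1}\prod_{i=1}^k(-2\hat\vartheta_i)$ is an unbiased estimate of $\log(1+\vartheta)$, bounded by $2\varepsilon_Y$.

Hence $\log p(\xi\mid\eta)$ is, up to its normalizing constant, a known number plus a quantity with a cheap oracle bounded by $d+n\varepsilon_Y\le d+B^2$. Construct this oracle at $\xi$ and at $\xi^*$. A proposal outside the support of the prior is rejected at once. Lemma A.1(4) performs step 2 with $O\{\Psi(\xi,\eta)+\Psi(\xi^*,\eta)\}$ calls.

Now compute a fresh $r$ at the retained value of $\xi$. Lemma A.1(3), followed by multiplication by $2/Y_0$, performs step 3 with $O(B^2)$ calls. Since this draw is exact given $r$, the variable $\sigma$ is independent of $r$. It satisfies $\mathbf E\sigma^{-2}=\hat\sigma^{-2}$.

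### B.3 Step 4

Write $u=A'r/\sigma+x$. Given $r$ and $\sigma$, the density of $x$ is proportional to
$$
\exp\{-\tfrac12\|x\|^2-\tfrac12\|\Delta/\sigma-Ax\|^2\}. \tag{4}
$$
Its covariance is at most $I$. The means of $x$ and $Ax$ have norm at most $\|\Delta\|/\sigma$. Also $\operatorname{tr}\operatorname{cov}(Ax)=\sum_jA_j'M^{-1}A_j\le d$. By (1), Lemma B.2 and $d\le q$, it follows that for each fixed $U\subset\mathcal I\cup\mathcal T$,
$$
\mathbf E\big(\|A_Ux_U\|^2+\|Ax\|^2+\|x_{\mathcal L}\|^2+\|A_{\mathcal L}x_{\mathcal L}\|^2\big)=O(d+B^2). \tag{5}
$$
The fourth term is bounded by writing $A_{\mathcal L}x_{\mathcal L}=Ax-A_{\mathcal I\cup\mathcal T}x_{\mathcal I\cup\mathcal T}$.

We sample one coordinate at a time from its law given the earlier ones. The order is $\mathcal I$, then $\mathcal L$, then $\mathcal T$ by increasing index. Inequalities between indices refer to this order. After integrating out the later coordinates, $u_j$ has density proportional to $\exp(\theta_ju_j-\psi_ju_j^2/2)$, where
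$$
\psi_j=1+A_j'M_{>j}^{-1}A_j,\qquad\theta_j=A_j'r/\sigma+A_j'M_{>j}^{-1}v_j,\qquad v_j=(z-M_{>j}r)/\sigma-\sum_{k<j}A_ku_k .
$$
For $j\notin\mathcal L$, Lemma B.1 estimates $M_{>j}^{-1}$, and $|\hat\psi_j-1|\le a_j^2\le1/4$.

**Intermediate coordinates.** For $j\in\mathcal I$,
$$
v_j=\Delta/\sigma+A_jA_j'r/\sigma-\sum_{k<j}A_kx_k .
$$
Only $\Delta$ is unknown. Apply Lemma A.1(2) with $\varepsilon_j=a_jV_j$, where
$$
V_j=1+\{2\rho(r)+\bar\Delta\}/\sigma+\Big\|\sum_{k<j}A_kx_k\Big\| .
$$
By (1) and (5), the expected number of calls is $O\{q+d(d+B^2)\}$.

**Large coordinates.** We sample $b=Gx_{\mathcal L}$. Let $y=\Delta/\sigma-A_{\mathcal I}x_{\mathcal I}$ and $v=y-A_{\mathcal T}x_{\mathcal T}$. Given $x_{\mathcal I}$, the exponent in (4) is, up to a constant,
$$
-\tfrac12\|b\|^2+b'C'v-\tfrac12\|v\|^2-\tfrac12\|x_{\mathcal T}\|^2 .
$$
Integrating out $b_{>i}$ replaces $\|v\|^2$ by $v'J_iv$, where $J_i=I-C_{>i}C_{>i}'$ satisfies $0\preceq J_i\preceq I$.

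When $x_{\mathcal T}$ is standard normal, $v\sim\mathrm N(y,H)$. Tilting this law by $e^{-v'J_iv/2}$ gives $\mathrm N(K_iy,K_iH)$, with $K_i=(I+HJ_i)^{-1}$. Its moment generating function shows that the conditional law of $b_i$ has parameters
$$
\psi=1-C_i'K_iHC_i,\qquad\theta=C_i'K_i(y+HC_{<i}b_{<i}).
$$
To estimate $K_i$, choose $k\ge0$ with probability $2^{-k-1}$ and use $2\prod_{l=1}^k(-2\hat H_lJ_i)$. This is unbiased by the Neumann series, is cheap, and has norm at most $2$. Thus $|\hat\psi-1|\le1/4$, and Lemma A.1(2) applies with
$$
\varepsilon=1+2(\bar\Delta/\sigma+\|A_{\mathcal I}x_{\mathcal I}\|+\|b_{<i}\|).
$$
Since $\|b\|^2=\|x_{\mathcal L}\|^2+\|A_{\mathcal L}x_{\mathcal L}\|^2$, (5) bounds the expected number of calls by $O\{d(d+B^2)\}$.

**Tail coordinates.** For $j\in\mathcal T$,
$$
v_j=\Delta_S/\sigma-A_Sx_S-\sum_{k>j}A_kA_k'r/\sigma-\sum_{k\in\mathcal T,\,k<j}A_ku_k .
$$
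Estimate the first sum by $\hat Hr/\sigma$, replaced by zero unless the drawn index exceeds $j$.

For the second sum, let $g_*=\sqrt{2\log p}$, and let $\bar u_k$ be $u_k$ clipped to $[-g_*,g_*]$. Maintain the sum of $A_k(u_k-\bar u_k)$ exactly. Estimate the rest by $(\sum_{\mathcal T}a_i)\,e_k\bar u_k\mathbf 1\{k<j\}$, where $k$ is a draw with weights $a_k$. Lemma A.1(2) applies with $\varepsilon_j=a_jV_j$, where now
$$
V_j=1+\frac{\rho(r)+\bar\Delta}{\sigma}+\|A_Sx_S\|+g_*\sum_{\mathcal T}a_k+\sum_{k\in\mathcal T,\,k<j}a_k|u_k-\bar u_k| . \tag{6}
$$
These numbers increase with $j$ to a final value $V_\infty$. Since $\mathbf Eu_k^2\le1+a_k^2B^2$, Minkowski's inequality, (1) and (5) give
$$
\mathbf EV_\infty^2=O(q\log p+B^2),\qquad\sum_{\mathcal T}\mathbf E(a_jV_\infty+a_j^2V_\infty^2)=\tilde O(q+B^2). \tag{7}
$$
This bounds the expected number of calls. It also bounds the expected number of $k\in\mathcal T$ with $u_k\ne\bar u_k$, whose columns must be read. Indeed, for such a $k$ the sampler either did not return at once, or started from a normal variable exceeding $g_*$ in size. The latter event has probability at most $1/p$.

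In total, steps 2–4 read $\tilde O(\Psi)$ columns and take $\tilde O(Nd\Psi)$ time in expectation, summed over $\xi$ and $\xi^*$. This excludes the bookkeeping for the $a_j$ and one comparison for each tail coordinate. We remove these costs next, together with that of step 1.

## Appendix C. Proof of Theorem 3.1

Each coordinate is either *explicit*, with its value stored, or *hidden* in a pool. The stored data encode a probability law for the hidden configuration, and *decoding* means sampling from that law.

An operation on the stored data *simulates* an operation on the configuration if two experiments give the same joint law for the answer and the final configuration. One decodes and then operates, and the other operates and then decodes. By induction, this property is preserved when operations are composed adaptively. It therefore suffices to simulate each operation of step 1 and of Appendix B.

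### C.1 The pool

**Lemma C.1.** *A set of at most $p$ labels with types in $\mathcal A$ can be stored so that the number of labels of each type is known, and each of the following is simulated in amortized expected time $\tilde O(1)$:*

1. *inserting a label with a given type;*
2. *extracting a uniformly chosen label of a given type;*
3. *extracting a given label and learning its type;*
4. *moving all labels independently according to a transition matrix $Q$.*

*In part 4 we assume that multinomial vectors with probabilities $Q(\alpha,\cdot)$ can be drawn in expected time $\tilde O(1)$. Labels that leave $\mathcal A$ are extracted at once, and are counted under part 2.*

*Proof.* Keep a sequence of checkpoints, each having one node per type. A node has a list of labels. For consecutive checkpoints, store the number of edges from each earlier node to each later node. The *inputs* of a node are its labels and its incoming edges. Except at the last checkpoint, every node has as many outgoing edges as inputs.

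To decode, match the inputs of each such node to its outgoing edges by independent uniform bijections. Each label then starts a path. Its current type is the node at which the path reaches the last checkpoint. The numbers of inputs at the last checkpoint are thus the type counts.

To insert a label, add it to a list at the last checkpoint. To extract by type, choose a uniform input of the corresponding last node and follow its path backwards to a label. At each node on the way, the partner is a uniformly chosen input. To extract a given label, follow its path forwards in the same way. In both cases, delete the path. A uniform bijection conditioned on one pair is uniform on the rest, so what remains encodes the correct conditional law.

To move all labels, append a checkpoint and draw multinomial edge counts from each previous node. This is correct because independent moves are equivalent to multinomial counts followed by a uniform assignment.

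An interior checkpoint can be removed by revealing its bijections and joining the matched edges. Its labels pass to lists at the next checkpoint, and we match them one at a time. Parallel edges are interchangeable, so for the incoming edges we need only the number of joined edges between each pair of nodes. At each removed node these numbers form a random contingency table with given margins, generated by $|\mathcal A|^2$ hypergeometric draws. All other bijections remain independent and uniform. Removal therefore simulates the identity operation.

After $t$ moves, retain the checkpoints whose times are obtained from $t$ by setting some number of trailing binary digits to zero. Remove the others, newest first. There are $O(\log t)$ retained checkpoints, and each checkpoint is removed at most once. When a label changes lists, the time of its new checkpoint is divisible by a higher power of two. It thus changes lists $O(\log t)$ times per insertion.

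Every $p$ moves, extract and reinsert all labels and reset the clock. Then $t\le p$ throughout. Since $|\mathcal A|=O(\log^2p)$, all costs are as claimed. ∎

### C.2 The transition matrix

Let $f_\alpha(m)$ be the probability of type $\alpha$ in Lemma 2.1. We use
$$
Q(\alpha,\alpha')=\mathbf Ef_{\alpha'}\{g^2/(2\eta)\},
$$
where $\eta\sim\nu_\alpha$, and $g$ is an independent standard normal variable conditioned on $|g|\le g_*$. We check that exact multinomial draws are possible although $Q$ has no closed form.

By (2), $f_{(l,k)}$ can be evaluated with $O(1+k)$ operations, and
$$
\frac{\partial\log f_{(l,k)}}{\partial\log m}=k-2^lm+\mathbf E(m\eta\mid m).
$$
The moments of $m\eta$ are bounded by Lemma 2.1, and their derivatives in $\log m$ are polynomials in these moments. Also $f_{(l,k)}(m)(2^lm)^i\le\mathbf E(2m\eta)^i$.

Use the integration variables $2^{-l}\eta$ and $\log|g|$ for $Q(\alpha,\alpha')$. By the preceding bounds, the integrand has derivatives up to order six bounded by a polynomial in $k+k'$. Discard $|g|<\epsilon/4$ and apply a composite three-point Gauss rule in each variable. This computes an entry to accuracy $\epsilon$ in time $\epsilon^{-2/5}\operatorname{poly}(k+k'+\log p)$.

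The new value $\eta'$ satisfies $\Pr(\eta'>x\mid m)\le e^{-mx}$. Since $\varphi(m)\ge1/(1+m)$, it also satisfies $\Pr(\eta'<x\mid m)\le(1+m)x$. Together with Lemma 2.1, these bounds show that from any type in $\mathcal A$,
$$
\Pr(|l'|+k'>C_1\log p+y)\le p^{-3}e^{-y/C_1}\qquad(y\ge0)
$$
for an absolute constant $C_1$.

Order the new types by $|l'|+k'$. Tabulate the cumulative probabilities up to $C_1\log p$ to accuracy $p^{-2}$, in time $\tilde O(p^{4/5})$. Later entries are computed on demand, at negligible expected cost.

A multinomial vector records how many of at most $p$ uniform variables lie below each cumulative probability. Find each count by binary search among the order statistics, generated on demand from beta variables. If a comparison is ambiguous, halve the error tolerance until it is decided. Accuracy $\epsilon$ is insufficient with probability $O(p\epsilon)$. The expected cost of refinement is thus $\tilde O(\sum_\epsilon p\epsilon^{3/5})=\tilde O(1)$, where the sum is over dyadic $\epsilon\le p^{-2}$. The draw is exact.

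### C.3 One iteration

Given their types, the hidden $\eta_j$ are independent with laws $\nu_\alpha$. Whenever a coordinate is extracted, we draw its $\eta_j$ accordingly. It stays explicit for the rest of the iteration. In iteration $0$ all coordinates are explicit, which adds $\tilde O(p)$ to the cost.

**Step 1.** At the end of an iteration, as shown below, the hidden $u_j$ are independent standard normal variables conditioned on $|u_j|\le g_*$. They are also independent of the hidden $\eta_j$. By Lemma 2.1, moving the pool by $Q$ simulates step 1 for them.

For each explicit coordinate, draw its new $\eta_j$ and its type. If the type is in $\mathcal A$, discard $\eta_j$ and insert the label. This is valid because $\eta_j$ has not yet been used, and its law given the type and the past is $\nu_\alpha$. The expected number of coordinates with types outside $\mathcal A$ is at most $1+\mathbf Eo(\eta)$.

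**Steps 2 and 3, and step 4 on $S$.** The number $a_j$ depends only on $\xi$ and the level of $j$. The type counts and the explicit coordinates therefore determine $d$, $q$ and the sums in (1). Extract all of $S$. To make a draw, choose a level with the appropriate total weight, and then a uniform member of that level. Extract the member if it is hidden.

**Step 4 on $\mathcal T$.** Let $(g_j,U_j)$ be the inputs of Lemma A.1(2) for coordinate $j$. Draw them directly for the explicit coordinates. Within each type, a binomial number of uniformly chosen hidden coordinates have $|g_j|>g_*$. Extract these, and draw their $g_j$ from the normal tail. Their expected number is at most one.

Let $V$ be the current value of (6). Put $\delta_j=2a_jV(2+g_*^2)$ if this is at most $1/2$, and $\delta_j=1$ otherwise. We maintain the following invariant:

> The hidden pairs $(g_j,U_j)$ are independent of each other and of the hidden $\eta_j$, given the types. They have their original laws conditioned on $|g_j|\le g_*$ and $U_j>\delta_j$.

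The threshold $\delta_j$ is constant within a type. Whenever it rises from $\delta$ to $\delta'$, starting from zero, extract a binomial number of that type with success probability $(\delta'-\delta)/(1-\delta)$. Give them values $U_j$ uniform on $(\delta,\delta')$. All other values of extracted coordinates are drawn from their current conditional laws.

Process the explicit tail coordinates in increasing order, using a heap. Consider a hidden coordinate passed over in this order. It has $U_j>2\varepsilon_j(2+g_j^2)$, so its sampler would return $u_j=g_j$ at once. This leaves $V$ and the maintained sum unchanged. Skipping it therefore simulates Appendix B exactly. A newly extracted coordinate gets $u_j=g_j$ if it has already been passed, and joins the heap otherwise.

A rise in the threshold extracts a given coordinate with conditional probability at most $2(\delta'-\delta)$. Summing over rises, the expected number extracted in this way is at most
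$$
8(2+g_*^2)\sum_{\mathcal T}a_j\,\mathbf EV_\infty=\tilde O(q+B^2)
$$
by (7). Each rise takes $|\mathcal A|$ binomial draws, and after the first there is at most one rise per explicit coordinate.

**Conclusion.** Report the explicit coordinates. Every hidden coordinate satisfies
$$
\sqrt N|\beta_j|/\sigma\le a_jg_*\le g_*/\sqrt q\le1.
$$
A request is answered by extracting the label and drawing its $\eta_j$ and $g_j$. The remaining hidden coordinates have the law required at the next step 1. This proves part 1 of the theorem.

The expected number of extractions in an iteration is $\tilde O(\Psi+o(\eta))$, with $\Psi$ summed over $\xi$ and $\xi^*$. Each costs $\tilde O(1)$, including reinsertion. Adding the costs in Appendix B proves parts 2 and 3. ∎

## Appendix D. Proof of Theorem 4.2

Here $C$ denotes a constant that may change from line to line and does not depend on $C_0$. We have $\|A_j\|=\kappa\lambda_j/p$ and $a_j\le\sqrt2\|A_j\|$.

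### D.1 A change of measure

Let $\Pi$ be the prior of $(\xi,\eta)$. Let $\ell(\xi,\eta)$ be the marginal density of $z$ given $(\xi,\eta)$, divided by its true density.

Suppose that $\kappa\in[1/4,1/2]$. Each of the first constraints in (3) has prior probability at least $1/(32p^3)$. The last has probability at least $1/3$ by Markov's inequality, because $\mathbf E\min(1,b^2\lambda_j^2)\le4b/\pi$ for $b>0$. The pilot start thus has $\Pi$-density at most $p^{Cs}$, and its support has prior mass at least $p^{-Cs}$.

On this support $\log|M|\le Cs\log p$. If the pilot is adequate, then
$$
z'M^{-1}z=\min_v\{\|z-Av\|^2+\|v\|^2\}\le\|z-W\hat\beta\|^2+1\le\|\zeta\|^2+Cs\log p .
$$
Integrating only over $\sigma^2\in[\sigma_0^2,(1+1/N)\sigma_0^2]$ gives $\ell\ge p^{-Cs}$ there. Taking $\hat\beta=\beta_0$ also shows that $\int\ell\,d\Pi\ge p^{-Cs}$. Hence, for a constant $c_0$, both initial laws are bounded by the measure
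$$
p^{c_0s}\,\ell\,d\Pi. \tag{8}
$$
This measure is a multiple of the posterior. Step 1 preserves the joint posterior, and so do steps 2–4 together. The law of $(\xi_{i-1},\eta_i)$ is therefore bounded by (8) for every $i$.

Let $\mathbb Q$ be the joint law of the parameters and data under the Bayesian model, and set $k_0=\lceil(c_0s+4)\log p\rceil$. Integrating (8) over $z$ shows that an event concerning $(z,\xi,\eta)$ with $\mathbb Q$-probability $O(e^{-k_0})$ has probability $O(p^{-4})$ at any given iteration. We call such events *negligible*. They can be ignored in the expected cost, because $d\Psi=O(p^3)$ and $o(\eta)\le p$ at every state.

### D.2 The noise

Put $\chi=\|\zeta\|^2/(N\sigma_0^2)$. Let $P_J$ be the projection onto the span of the columns in $J$. Define $E$ by
$$
\|P_J\zeta\|^2\le11\sigma_0^2|J|\log p\ \text{ for all }J,\qquad\tfrac N2(\chi-1-\log\chi)\le\log p .
$$
The bound $\Pr(\chi_k^2\ge2k+3y)\le e^{-y}$ and a union bound show that the first condition fails with probability at most $1/p$. By Chernoff's bound, the second fails with probability at most $2/p$. On $E$ we have $1/2\le\chi\le2$.

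**Lemma D.1.** *On $E$, the following holds for every matrix $A$ obtained by rescaling the columns of $W$. With $M=I+AA'$, $r_*=M^{-1}z$ and $\bar d=1+\sum_j\min(1,\|A_j\|^2)$,*
$$
\tfrac12\big(\|r_*-\zeta\|^2+\|A'r_*\|^2\big)\le z'M^{-1}z-\|\zeta\|^2+22\sigma_0^2(s+3\bar d)\log p .
$$

*Proof.* Let $b=A'r_*$ and $v=Ab-W\beta_0=\zeta-r_*$. Put $D^2=\|v\|^2+\|b\|^2$. Then
$$
z'M^{-1}z-\|\zeta\|^2=D^2-2\zeta'v .
$$
We use Maurey's sampling argument [19]. The terms $A_jb_j$ with $\|A_j\|\le1$ have norms summing to at most $\sqrt{\bar d}\,\|b\|$. Replace their sum by the average of $\lceil\bar d\rceil$ unbiased one-term estimates, sampled in proportion to these norms.

The resulting vector $\tilde v$ has mean $v$ and satisfies $\mathbf E\|\tilde v\|^2\le D^2$. It lies in the span of at most $s+3\bar d$ columns. Thus
$$
\zeta'v=\mathbf E\,\zeta'\tilde v\le\{11\sigma_0^2(s+3\bar d)\log p\}^{1/2}D,
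$$
and the claim follows from $2xD\le D^2/2+2x^2$. ∎

### D.3 The scales

Set $b_*=30\sigma_0\sqrt{\log p}$ and $k=640k_0b_*/\sigma_0$, so that $k=O(s\log^{3/2}p)$.

A sum $X$ of independent variables in $[0,1]$ exceeds $2\mathbf EX+k_0$ with probability at most $e^{-k_0}$. Also $\mathbf E\min(1,b\lambda_j)\le b\{1+\log_+(1/b)\}$. For any fixed $y\ge1$, it follows that outside a negligible event,
$$
\sum_j\min\{1,(k\lambda_j/p)^2\}\le Ck,\qquad\sum_j\min(1,yk\lambda_j/p)\le Cyk\log p,\qquad o(\eta)\le Ck_0. \tag{9}
$$

**Lemma D.2.** *The event $E\cap\{\kappa>k\}$ is negligible.*

*Proof.* In case (a) it is empty. In case (b) we work under $\mathbb Q$.

For every subspace of dimension at most $k_0$, the squared projections of the columns onto it sum to at most $Np/2$. At least $p/3$ columns are therefore at distance at least $\sqrt N/2$ from it.

The indices of the $32k_0$ largest $\lambda_j$ form a uniform sample without replacement. Scan them in order, keeping a column if it is at distance at least $\sqrt N/2$ from the span of those already kept. Until $k_0$ have been kept, each is kept with conditional probability at least $1/4$. Except with probability $e^{-k_0}$, we obtain a set $J$ with $|J|=k_0$ and $|W_J'W_J/N|\ge4^{-k_0}$.

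Suppose that $\sigma\kappa>128k_0b_*$. Since $\Pr(\lambda_j\ge y)\ge1/(2y)$ for $y\ge1$, at least $32k_0$ indices have $\sigma\|A_j\|\ge b_*$, except with probability $e^{-k_0}$. In particular, this holds for all $j\in J$. Given $(\xi,\eta,\sigma)$, we have $z\sim\mathrm N(0,\sigma^2M)$. The density of $P_Jz$ in its $k_0$-dimensional range is thus at most $(2\pi)^{-k_0/2}(2/b_*)^{k_0}$.

On $E$, the vector $P_Jz$ lies in a fixed ball of squared radius $11\sigma_0^2k_0\log p$. The volume of this ball is at most $(22\pi e\sigma_0^2\log p)^{k_0/2}$. The conditional probability of $E$ is therefore at most $(2\sqrt{11e}/30)^{k_0}\le e^{-k_0}$.

It remains to consider $\sigma\kappa\le128k_0b_*$ and $\kappa>k$, which force $\sigma<\sigma_0/5$. Put $\tilde A=(5\sigma/\sigma_0)A$. Then
$$
\|\tilde A_j\|\le k\lambda_j/p,\qquad\sigma^2M\preceq(\sigma_0/5)^2(I+\tilde A\tilde A').
$$
On $E$, (9) and Lemma D.1 give
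$$
z'(I+\tilde A\tilde A')^{-1}z\ge\|\zeta\|^2-Ck\log p\ge N\sigma_0^2/4 .
$$
Hence $z'M^{-1}z/\sigma^2\ge25N/4$. Under $\mathbb Q$ this variable is $\chi_N^2$, so the event has probability at most $e^{-N}$. ∎

When $\kappa\le k$, apply (9) with $y$ a large constant multiple of $k\log p$. This gives
$$
d\le Ck,\qquad q\le Ck^2\log^2p. \tag{10}
$$

### D.4 The residual and the proposal

Bounding the integral over $\sigma$ by a maximum shows that, on $E$,
$$
\ell\le p\,\big(z'M^{-1}z/\|\zeta\|^2\big)^{-N/2}.
$$
By (8), the event $\ell\le e^{-k_0}$ is negligible. Outside it, $z'M^{-1}z\le\|\zeta\|^2+Ck_0$. Lemma D.1 and (10) then yield
$$
\|r_*-\zeta\|^2+\|A'r_*\|^2\le Ck\log p,\qquad C^{-1}\le\hat\sigma\le C. \tag{11}
$$
This also applies to the initial state. On $E$ we have $|w_j'\zeta|\le C\sqrt{N\log p}$ for all $j$, so Lemma B.2 gives $\|r_0-\zeta\|+\rho_0\le C\sqrt{k\log p}$. Consequently $B^2\le Ck\log p$.

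The proposal replaces $A$ by $\gamma A$, where $\gamma=(\xi/\xi^*)^{1/2}$ is log-normal and independent of the current state and $r_0$. It multiplies $d$ and $q$ by at most $2\max(1,\gamma^2)$, and divides $Y$ by at most $\max(1,\gamma^2)$. With $M_\gamma=I+\gamma^2AA'$,
$$
\|M_\gamma^{-1}z-r_*\|=|1-\gamma^2|\,\|M_\gamma^{-1}AA'r_*\|\le\frac{|1-\gamma^2|}{2\gamma}\|A'r_*\| .
$$
By (11), the bounds on $d$, $q$ and $B$ hold at the proposal up to fixed powers of $\max(\gamma,1/\gamma)$. These factors have bounded expectations.

At both the current and proposed states of every iteration, we conclude that
$$
\mathbf E(\mathbf 1_E\Psi)\le Ck^2\log^2p,\qquad\mathbf E(\mathbf 1_E\,d\Psi)\le Ck^3\log^2p,\qquad\mathbf E\{\mathbf 1_E\,o(\eta)\}\le Ck_0 .
$$
Since $k=O(s\log^{3/2}p)$, Theorem 3.1 completes the proof. ∎

## References

1. Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.
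2. Johndrow, J. E., Orenstein, P. and Bhattacharya, A. (2017). Bayes shrinkage at GWAS scale: convergence and approximation theory of a scalable MCMC algorithm for the horseshoe prior. arXiv:1705.00841.
3. Bhattacharya, A., Chakraborty, A. and Mallick, B. K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. *Biometrika* 103.
4. Nishimura, A. and Suchard, M. A. (2023). Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in "large n, large p" Bayesian sparse regression. *J. Amer. Statist. Assoc.* 118.
5. Chen, T., Huber, C., Lin, E. and Zaid, H. (2025). Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods. arXiv:2501.18717.
6. Biswas, N., Mackey, L. and Meng, X.-L. (2022). Scalable spike-and-slab. *ICML*.
7. Chin, A., Ding, X. and Nishimura, A. (2026). Spectral collapsed Gibbs sampler for Bayesian sparse regression. arXiv:2605.05528.
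8. Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12.
9. Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.* 31.
10. Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
11. Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
12. Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. Preprint.
13. El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific J. Optim.* 8.
14. Berenbrink, P., Hammer, D., Kaaser, D., Meyer, U., Penschuck, M. and Tran, H. (2020). Simulating population protocols in sub-constant time per interaction. *ESA*.
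15. Goldreich, O., Goldwasser, S. and Nussboim, A. (2010). On the implementation of huge random objects. *SIAM J. Comput.* 39.
16. Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1.
17. Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer. See also Devroye, L. (1987), A simple generator for discrete log-concave distributions, *Computing* 39.
18. Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.
19. Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
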